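# An Undetected Confounder Costs Either Nothing or a Factor of $K$ in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with an unknown graph, a learner can discover part of the graph, list its possibly optimal minimal intervention sets (POMISs), and play only those arms. Earlier work asks when this list is complete. We ask how much reward is lost when it is not. The *price* of the undetected confounders is the worst-case ratio between the optimal expected reward and the best one on the list, when observed variables take $K$ values and latent variables are unrestricted. We prove that, in every graph, one undetected confounder has price exactly $1$ or exactly $K$, and that $m$ of them have price at most $K^m$. An exact graphical criterion separates the two cases, and deciding it is NP-complete. This corrects the necessity half of the characterization of Elahi, Ghasemi and Kocaoglu (2024). We then consider a learner that has tested only the pairs containing the reward. On causal trees its price is $K^\nu$ for square $K$, where $\nu$ is a fractional matching number, so three confounders can cost exactly $K^{3/2}$. On general graphs its price encodes network coding, and it is undecidable whether the bound $K^m$ is attained for some $K$. Our criterion also gives the earliest safe stopping rule for confounder testing.

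## 1 Introduction

Causal bandits were formulated by Lattimore et al. (2016) for a known causal graph. Lee and Bareinboim (2018) allow latent confounders and show that an optimal arm can always be found among the POMISs, which they characterize graphically. Lu et al. (2021), Konobeev et al. (2023) and Shahverdikondori et al. (2025) study unknown graphs without latent confounders. Park and Lee (2026) treat POMISs over a Markov equivalence class, and Elahi et al. (2026) treat several rewards. The closest work to ours is Elahi et al. (2024), where the graph is unknown and confounders are present. They observe that only some confounders affect the POMISs, give a criterion for recognizing them, and test for these before running UCB.

That analysis is qualitative: either the list of POMISs is right, or regret is linear on some instance. It leaves open whether overlooking a confounder far from the reward is a small error, whether one overlooked confounder can destroy nearly all the reward, and how several errors combine. Omitted confounders have been examined experimentally in related decision problems (Huang et al., 2026; Rovai, 2026). We know of no worst-case bound for the POMISs of an incomplete graph.

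We answer these questions without parametric assumptions. Our contributions are the following.

- We show that a single undetected confounder has price exactly $1$ or exactly $K$, whatever its position and its number of states (Theorem 1). Deciding which is NP-complete, even for a confounder of the reward (Theorem 2). The confounders identified by Elahi et al. (2024) are sufficient, but not always necessary.
- We show that the price is governed by a fractional matching number on causal trees where no detected confounder joins two branches (Theorem 3). On general graphs, attaining the bound $K^m$ can be equivalent to solving an arbitrary multiple-unicast network (Theorem 4).
- We give a testing rule that stops exactly when the POMISs are determined (Theorem 5). On a confounded chain it makes $n$ tests, where the earlier rule makes $\binom{n+1}{2}$.

All proofs are in the supplemental material. Numbered statements of Elahi et al. (2024) refer to the arXiv version.

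## 2 Preliminaries and Problem Setup

A causal graph $\mathcal G$ has a reward vertex $Y$, $n$ other vertices, acyclic directed edges, and bidirected edges called *confounders*. A *model* of $\mathcal G$ is a structural causal model in which each variable is a function of its parents, a private noise, and one latent variable for each confounder incident to it. These exogenous variables are mutually independent and have finite domains of arbitrary size. The reward is binary, and every other observed variable takes $K\ge2$ values.

An arm $a=do(\mathbf W=\mathbf w)$ *clamps* a set $\mathbf W\not\ni Y$. We write $Y_a$ for the reward under $a$, and put $\mu(a)=\mathbb E[Y_a]$ and $\mu^*=\max_a\mu(a)$.

**Definition 1 (Rooted set).** A vertex set $T\ni Y$ is *rooted* if each of its vertices has a directed path to $Y$ inside $T$. Its *border* is $\partial T=\mathsf{Pa}(T)\setminus T$. The *active set* $\mathsf{Act}(a)$ consists of the vertices that have a directed path to $Y$ containing no vertex clamped by $a$.

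The active set is rooted and its border is clamped. The reward $Y_a$ depends only on the border values and on the exogenous variables entering the active set. Conversely, clamping exactly $\partial T$ gives the active set $T$.

**Definition 2 (Territory).** A *step* in a graph $\mathcal H$ follows a directed edge forwards or a confounder in either direction. For rooted $T$, the closure $\mathrm{cl}_{\mathcal H}(T)$ is the set of vertices reachable from $Y$ by steps inside $T$. We call $T$ an *$\mathcal H$-territory* if $\mathrm{cl}_{\mathcal H}(T)=T$.

The closure is closed under taking children in $T$, so it is rooted. It is the largest $\mathcal H$-territory contained in $T$. If $a$ clamps $\mathbf W$, then $\mathrm{cl}_{\mathcal H}(\mathsf{Act}(a))$ is the minimal unobserved-confounder territory $\mathrm{MUCT}(\mathcal H_{\overline{\mathbf W}},Y)$ of Lee and Bareinboim. Their characterization therefore reads as follows.

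**Lemma 1 (Lee and Bareinboim, 2018).** The map $T\mapsto\partial T$ is a bijection from the $\mathcal H$-territories to the POMISs of $\mathcal H$.

Throughout, $\mathcal G$ is the true graph and $\mathcal G'$ is the learner's graph. They have the same directed edges, and $\mathcal G'$ has a subset of the confounders. These are *detected*, and the others are *missed*. A *$\mathcal G'$-arm* is an arm whose active set is a $\mathcal G'$-territory. Up to clamps that cannot affect $Y$, these are the interventions on the POMISs of $\mathcal G'$. Let $\mu'$ be the largest mean of a $\mathcal G'$-arm.

**Definition 3 (Price).** The price of the missed confounders is
$$\rho_K(\mathcal G,\mathcal G')=\sup\{\mu^*/\mu' : \text{models of }\mathcal G\text{ with }\mu^*>0\}.$$

UCB on the POMISs of $\mathcal G'$ earns $\mu'$ per round in the limit. Thus $1/\rho_K$ is exactly the fraction of the optimal reward that it is guaranteed.

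The regret bound of Elahi et al. (2024) uses their Assumptions 2–4. These require a gap $\epsilon>0$ in the ancestry test, a gap $\gamma>0$ in the do-see test for confounders, and a lower bound $\eta>0$ on nonzero probabilities. Imposing them, with constants that may depend on the model, does not change the price.

**Lemma 2.** For every model of $\mathcal G$ and every $\delta>0$, there is a model whose arm means differ from the original ones by at most $\delta$ and which satisfies those assumptions for some $\epsilon,\gamma,\eta>0$.

## 3 The Price of a Single Undetected Confounder

Consider $X\to Y\leftarrow Z$, with $X\leftrightarrow Y$ detected and $X\leftrightarrow Z$ missed. Let $U,U'$ be independent and uniform on $\mathbb Z_K$, and put
$$X=U+U',\qquad Z=U',\qquad Y=\mathbb 1[X-Z=U].$$
The empty intervention has mean $1$. Every $\mathcal G'$-arm clamps $Z$ and has mean $1/K$. Yet $X$ and $Z$ are independent, so the do-see test shows no discrepancy for this pair. The loss is therefore not controlled by how visible the confounder is.

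For a second example, take $Z\to X\to Y$ with all three confounders. Its POMISs are $\{X\}$, $\{Z\}$ and $\emptyset$. Missing only $Z\leftrightarrow Y$ leaves this list unchanged, and so does missing only $Z\leftrightarrow X$. Missing both removes $\emptyset$. So the individually necessary confounders need not form a sufficient set.

A single confounder has cost a factor of $K$ in the first example and nothing in the second. *Can it ever cost more than $K$, or something in between?*

**Definition 4 (Pivotal pair).** A pair of vertices is *pivotal* for $\mathcal G'$ if some rooted set $T$ contains both, while $\mathrm{cl}_{\mathcal G'}(T)$ contains exactly one.

**Theorem 1.** Let $p$ be the number of missed confounders that are pivotal for $\mathcal G'$. For every $K\ge2$:

1. $\mathcal G$ and $\mathcal G'$ have the same POMISs if and only if $p=0$.
2. Every model of $\mathcal G$ satisfies $\mu^*\le K^p\mu'$.
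3. If $p\ge1$, there is a model of $\mathcal G$ with $\mu^*=1$ in which every $\mathcal G'$-arm has mean $1/K$.

In particular, a single missed confounder has price $K$ if it is pivotal and price $1$ otherwise. The largest possible regret per round, $\mu^*-\mu'$, is $1-1/K$ or $0$ accordingly.

Theorem 1 of Elahi et al. (2024) states that the POMISs differ if and only if, for some ancestor $Z$ of $Y$, one of the following holds.

- (C1) The confounder $Z\leftrightarrow Y$ is missed.
- (C2) $\mathcal G$ has no confounder $Z\leftrightarrow Y$, and some $X\leftrightarrow Z$ is missed with $X\in\mathrm{MUCT}(\mathcal G'_{\overline{\mathbf W}},Y)$. Here $\mathbf W$ consists of the parents of $Z$ and its bidirected neighbours in $\mathcal G'$.

Every pivotal missed confounder implies (C1) or (C2), as we verify in Appendix A.3. Their testing rule therefore finds all POMISs. The converse implication fails for both conditions. Our second example refutes it for (C1), and also refutes their Lemma 2. For (C2), take $V_3\to V_2\to V_1\to Y$ with a detected confounder parallel to each directed edge, and let $V_1\leftrightarrow V_3$ be missed. Then (C2) holds with $Z=V_3$, but every rooted set is already a $\mathcal G'$-territory.

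No efficiently checkable amendment of these conditions can be exact unless $\mathrm P=\mathrm{NP}$.

**Theorem 2.** Given $\mathcal G$ and $\mathcal G'$ with exactly one missed confounder, it is NP-complete to decide whether their POMISs differ, or equivalently whether the price is $K$. This holds for graphs of bounded degree in which the missed confounder is incident to $Y$.

Pivotal pairs are easy to find once the territories are listed. For a $\mathcal G'$-territory $R$, call a vertex outside $R$ *unreached* if no $\mathcal G'$-step leads to it from $R$. The *free set* $\mathrm{Fr}(R)$ consists of the vertices outside $R$ that have a directed path into $R$ on which all vertices outside $R$ are unreached.

**Lemma 3.** The set $R\cup\mathrm{Fr}(R)$ is the largest rooted set whose $\mathcal G'$-closure is $R$. Hence the pivotal pairs are exactly the pairs $\{X,Z\}$ with $X\in R$ and $Z\in\mathrm{Fr}(R)$ for some $\mathcal G'$-territory $R$.

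## 4 The Price of Several Undetected Confounders

When $p\ge1$, Theorem 1 places the price between $K$ and $K^p$. We now study where it falls. The main case to keep in mind is a learner that tests the $n$ pairs containing $Y$ and then stops, that is, one that runs only the first testing loop of Algorithm 4 of Elahi et al. (2024). Both theorems of this section apply to this learner.

### 4.1 Causal Trees

Call $\mathcal G$ a *causal tree* if $Y$ has no child and every other vertex has exactly one. The confounders are arbitrary. The *branch* of a parent $v$ of $Y$ consists of $v$ and its ancestors. The branches partition the vertices other than $Y$.

For a $\mathcal G'$-territory $R$, define a multigraph $F_R$ on the branches. Each missed confounder between $R$ and $\mathrm{Fr}(R)$ gives an edge joining the branches of its endpoints. The edge is a loop if both endpoints lie in one branch or if one endpoint is $Y$. The fractional matching number of $F_R$ is
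$$\nu^*(F_R)=\max\Big\{\sum_e w_e:\ w\ge0,\ \ \sum_{e\ni v}w_e\le1\text{ for every branch }v\Big\},$$
where a loop is counted once.

**Theorem 3.** Let $\mathcal G$ be a causal tree, and suppose that no detected confounder joins two different branches. Let $\nu=\max_R\nu^*(F_R)$, the maximum being over $\mathcal G'$-territories. Then
$$\lfloor\sqrt K\rfloor^{2\nu}\le\rho_K(\mathcal G,\mathcal G')\le K^{\nu}.$$
If $K$ is a square, the price equals $K^\nu$ and is attained by a model with $\mu^*=1$.

For example, take $Z_{i-1}\to X_i\to Y$ for $i\in\mathbb Z_3$, with each $X_i\leftrightarrow Y$ detected and each $X_i\leftrightarrow Z_i$ missed. For $R=\{Y,X_0,X_1,X_2\}$ the graph $F_R$ is a triangle, and $\nu=3/2$. With $K=4$, each of these confounders alone has price $4$, and the three together have price exactly $8$.

The upper bound uses the inequality of Finner (1992), which Renou et al. (2019) applied to correlations in networks with independent sources. We use it to construct a random $\mathcal G'$-arm under which the parents of $Y$ take each value with at least $K^{-\nu}$ times its probability under the optimal arm, after suitable conditioning.

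### 4.2 General Graphs

A *multiple-unicast network* $\mathcal N$ is a directed acyclic graph with distinct sources $Z_1,\dots,Z_m$, which have no parents, and sinks $X_1,\dots,X_m$, which have no children. Each source holds one of $K$ symbols. Every vertex that is neither a source nor a sink computes one symbol from the symbols of its parents. The network is *$K$-solvable* if these functions can be chosen so that, for every $i$, the symbols of the parents of $X_i$ determine the symbol of $Z_i$. The usual model with unit-capacity links takes this form after introducing a vertex for each message, link and demand.

Form $\mathcal G'_{\mathcal N}$ from $\mathcal N$ by adding $Y$, the edges $X_i\to Y$, and the confounders $X_i\leftrightarrow Y$. Form $\mathcal G_{\mathcal N}$ by also adding the $m$ confounders $X_i\leftrightarrow Z_i$.

**Theorem 4.** If $\mathcal N$ is $K$-solvable, then $\rho_K(\mathcal G_{\mathcal N},\mathcal G'_{\mathcal N})=K^m$. Otherwise, $\rho_K(\mathcal G_{\mathcal N},\mathcal G'_{\mathcal N})\le K^m-\frac14$. Consequently, given $\mathcal G$ and $\mathcal G'$ with $m$ missed confounders, it is undecidable whether $\rho_K(\mathcal G,\mathcal G')=K^m$ for some $K\ge2$.

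The first statement is in the spirit of the guessing games of Riis (2007), where an advantage over blind guessing detects solvability. The second needs a separate argument, because our reward can process the sinks jointly and can be a very rare event. The last follows because it is undecidable whether a multiple-unicast network is solvable over some alphabet (Li, 2023, using the reduction of Dougherty and Zeger, 2006).

## 5 Algorithm for Partial Discovery with an Exact Stopping Rule

Algorithm 1 keeps the two-phase design and the statistical tests of Elahi et al. (2024). It changes which pairs are tested.

> **Algorithm 1: Test only pivotal pairs**
>
> 1. Learn the directed edges among $Y$ and its ancestors. Let $\mathcal G'$ be this graph, with no confounders.
> 2. While some untested pair is pivotal for $\mathcal G'$:
>    - choose such a pair at minimum distance along directed edges, ignoring their orientation;
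>    - test it, and add the confounder to $\mathcal G'$ if it is present.
> 3. Run UCB on the interventions on the POMISs of $\mathcal G'$.

**Theorem 5.** Suppose that the directed edges and all test answers are correct.

1. Algorithm 1 finds the POMISs of $\mathcal G$. Apart from the tests, step 2 takes time polynomial in $n$ and the number of these POMISs.
2. For any procedure that tests pairs, the answers obtained so far determine the POMISs if and only if no untested pair is pivotal for the current $\mathcal G'$. If such a pair remains, then some graph consistent with all answers has a model in which every $\mathcal G'$-arm has regret $1-1/K$ per round.
3. On the chain $V_n\to\dots\to V_1\to V_0=Y$ with confounders $V_j\leftrightarrow V_{j-1}$, Algorithm 1 tests $n$ pairs. Algorithm 4 of Elahi et al. (2024) tests all $\binom{n+1}2$ pairs.

The regret analysis of Elahi et al. budgets for testing every pair, so it also covers Algorithm 1. The running time is consistent with Theorem 2 because there can be exponentially many POMISs, all of which the UCB phase lists anyway.

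## 6 Conclusion

An undetected confounder is either harmless or can cost exactly a factor of $K$, and telling the two cases apart is NP-complete. Several confounders combine through fractional matchings on the causal trees of Theorem 3, and can combine through arbitrary network codes on general graphs. We do not have a formula for trees whose detected confounders join different branches. For non-square $K$, Theorem 3 gives the limiting exponent, but not always the exact price.

## A Supplemental Material

### A.1 Checksum Models

The lower bounds in Theorems 1 and 3 use the following construction. The idea of latent variables that cancel at the reward comes from the parity models of Lee and Bareinboim (2018).

Fix $q\ge2$, a rooted set $T$, and a set $E$ of confounders with both endpoints in $T$. Fix also a map $\sigma$ assigning to every $v\in(T\cup\partial T)\setminus\{Y\}$ a child $\sigma(v)\in T$. By acyclicity, iterating $\sigma$ from $v$ leads to $Y$. We call this the $\sigma$-path of $v$.

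All values lie in $\mathbb Z_q$. Each $e\in E$ carries a uniform variable $U_e$, with sign $+$ at one endpoint and sign $-$ at the other. Each $b\in\partial T$ equals a private uniform variable $N_b$. For $v\in T$, put
$$C_v=\sum_{u:\,\sigma(u)=v}(\text{value of }u)+\sum_{e\in E:\,e\ni v}\pm U_e .$$
Each $v\in T\setminus\{Y\}$ takes the value $C_v$, and $Y=\mathbb 1[C_Y=0]$. All other vertices are constant.

For an arm $a$, let $I(a)$ be the set of vertices of $T\cup\partial T$ whose $\sigma$-path, including its first vertex, contains no clamped vertex.

**Lemma 4.** Under $do(\partial T=0)$ we have $C_Y=0$ surely. If $C_Y$ is not uniform under an arm $a$, then $I(a)$ is disjoint from $\partial T$ and contains every vertex reachable from $Y$ by steps along $\sigma$ and $E$.

**Proof.** Substituting the equations of the vertices of $I(a)$ gives
$$C_Y=c+\sum_{b\in I(a)\cap\partial T}N_b+\sum_{e\in E:\ |e\cap I(a)|=1}\pm U_e ,$$
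where $c$ is a sum of clamped values. Under $do(\partial T=0)$ we have $I(a)=T$ and $c=0$, so $C_Y=0$.

If either sum is nonempty, then $C_Y$ is uniform. Otherwise $I(a)$ avoids $\partial T$ and is closed under steps along $E$. It always contains $Y$ and is closed under $\sigma$. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Append an independent fair bit to every confounder, and fix the laws of the confounders. Describe each mechanism by its conditional probability table given its parents and incident confounders. The tables range over a product $\Theta$ of simplices. Every point of $\Theta$ is realized by a model, and all interventional probabilities are polynomials on $\Theta$.

The discrepancies for non-ancestors and for unconfounded pairs vanish in every model, by Rules 3 and 2 of do-calculus. It remains to make finitely many polynomials nonzero.

For each $\mathbf w$ and each proper ancestor $X$ of a vertex $X'$ in $\mathcal G_{\overline{\mathbf W}}$, the ancestry test requires
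$$\sum_{x,x'}\big(P(x'\mid do(\mathbf w))-P(x'\mid do(\mathbf w,x))\big)^2\ne0 .$$
This holds at a point of $\Theta$ where a bit is copied along a directed path from $X$ to $X'$.

For a confounded pair $X,X'\notin\mathbf W$, the do-see test requires
$$\sum_{x,x'}\big(P(x,x'\mid do(\mathbf w))-P(x\mid do(\mathbf w))\,P(x'\mid do(\mathbf w,x))\big)^2\ne0 .$$
This holds at a point where both variables copy the bit appended to their confounder.

So none of these polynomials vanishes identically, and all are nonzero on a dense subset of the relative interior of $\Theta$. Choose such a point close to the given one. Since there are finitely many conditions, positive $\epsilon,\gamma,\eta$ exist. ∎

**Lemma 3.** On a path witnessing $Z\in\mathrm{Fr}(R)$, every vertex outside $R$ is itself free. Hence $R\cup\mathrm{Fr}(R)$ is rooted. No $\mathcal G'$-step leads from $R$ to $\mathrm{Fr}(R)$, so its closure is $R$.

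If a rooted set $T$ has closure $R$, then every vertex of $T\setminus R$ is unreached. Its path to $Y$ inside $T$ then shows that it is free. ∎

### A.3 Proof of Theorem 1

**Part 1.** Every $\mathcal G'$-territory is a $\mathcal G$-territory. Suppose that $T$ is a $\mathcal G$-territory with $R=\mathrm{cl}_{\mathcal G'}(T)\ne T$. Some $\mathcal G$-step leads from $R$ to $T\setminus R$. It is not a $\mathcal G'$-step, so it follows a missed confounder, and $T$ shows that this confounder is pivotal.

Conversely, let $X\leftrightarrow Z$ be missed, and let $T$ be rooted with $X\in\mathrm{cl}_{\mathcal G'}(T)$ and $Z\in T\setminus\mathrm{cl}_{\mathcal G'}(T)$. The $\mathcal G$-territory $\mathrm{cl}_{\mathcal G}(T)$ contains $Z$. It is not a $\mathcal G'$-territory, because every $\mathcal G'$-territory inside $T$ lies in $\mathrm{cl}_{\mathcal G'}(T)$. Now apply Lemma 1.

**Part 2.** Let $a$ be an optimal arm, and put
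$$T=\mathsf{Act}(a),\qquad R=\mathrm{cl}_{\mathcal G'}(T),\qquad S=T\setminus R.$$
No vertex of $S$ has a parent in $R$. Every confounder between $R$ and $S$ is missed and pivotal. Let $\chi$ collect the latent variables of these *crossing* confounders, and let $\omega$ collect all exogenous variables with no child in $R$. Under $a$, the values on $S$ are a function $s(\chi,\omega)$. Fix $\omega_0$ such that
$$\mathbb E[Y_a\mid\omega=\omega_0]\ge\mu^*. \tag{1}$$

For an assignment $s$ to $S$, let $a_s$ be $a$ together with $do(S=s)$. Its active set is $R$. So $a_s$ is a $\mathcal G'$-arm, and $Y_{a_s}$ is independent of $\omega$. Moreover, $Y_a=Y_{a_s}$ on the event $s(\chi,\omega)=s$. This is the consistency property behind the bounds of Manski (1990).

Let $D$ be the set of endpoints in $S$ of crossing confounders, so $|D|\le p$. A vertex of $S\setminus D$ has all its parents in $S\cup\partial T$ and all its exogenous inputs in $\omega$. By induction along a topological order, $\omega_0$ and the values on $D$ determine the values on $S$. Hence the range $\mathcal S$ of $s(\cdot,\omega_0)$ has at most $K^p$ elements, and
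$$\mu^*\le\mathbb E[Y_a\mid\omega=\omega_0]\le\sum_{s\in\mathcal S}\mathbb E[Y_{a_s}\mid\omega=\omega_0]=\sum_{s\in\mathcal S}\mu(a_s)\le K^p\mu' .$$

**Part 3.** Let $X\leftrightarrow Z$ be missed, and let $T_0$ be rooted with $X\in R=\mathrm{cl}_{\mathcal G'}(T_0)$ and $Z\in T_0\setminus R$. Choose a sequence of $\mathcal G'$-steps $Y=v_0,\dots,v_k=X$ through distinct vertices of $R$. Extend it to $v_{k+1}=Z$ by the missed confounder. Let $E$ be the set of confounders used as steps.

For each directed step $v_i\to v_{i+1}$, put $\sigma(v_i)=v_{i+1}$. For every other vertex of $T_0\setminus\{Y\}$, let $\sigma$ choose any child in $T_0$. Let $T$ be the union of the $\sigma$-paths of $v_0,\dots,v_{k+1}$. This is a rooted subset of $T_0$ containing $Z\notin R$, so it is not a $\mathcal G'$-territory.

Keep $\sigma$ on $T\setminus\{Y\}$, define it on $\partial T$ by choosing any child in $T$, and take the checksum model with $q=K$. Lemma 4 gives $\mu^*=1$.

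Suppose that $C_Y$ is not uniform under an arm $a$. Every vertex of $T$ is reachable from $Y$ along $\sigma$ and $E$, so Lemma 4 gives $I(a)=T$. Thus $a$ clamps no vertex of $T$. It clamps every $b\in\partial T$, since otherwise $b\in I(a)$. Therefore $\mathsf{Act}(a)=T$, and $a$ is not a $\mathcal G'$-arm. It follows that every $\mathcal G'$-arm has mean $1/K$. ∎

**Relation to (C1) and (C2).** Take $X,Z,R$ as in Part 3. The vertex $Z$ has no parent and no bidirected $\mathcal G'$-neighbour in $R$, and $R$ contains $Y$. If $Z\leftrightarrow Y$ belongs to $\mathcal G$, it is therefore missed, and (C1) holds. Otherwise, $R$ is disjoint from the set $\mathbf W$ in (C2). Then $X\in R\subseteq\mathrm{MUCT}(\mathcal G'_{\overline{\mathbf W}},Y)$, and (C2) holds.

### A.4 Proof of Theorem 2

By Theorem 1, the problem is to decide whether the missed confounder is pivotal. A rooted set is a certificate, so the problem is in NP.

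For hardness we use satisfiability with three literals per clause and at most four occurrences per variable, which is NP-complete (Tovey, 1984). The construction adapts the reduction for paths avoiding forbidden pairs of Gabow et al. (1976). Given variables $x_1,\dots,x_r$ and $s$ clauses, create the following directed edges:

- $a_{i-1}\to\ell\to a_i$, for $1\le i\le r$ and each literal $\ell\in\{x_i,\neg x_i\}$;
- the *bridge* $a_r\to b_0$;
- $b_{j-1}\to(j,\ell)\to b_j$, for $1\le j\le s$ and each literal $\ell$ of clause $j$.

Put $Z=a_0$ and $Y=b_s$. The graph $\mathcal G'$ has a confounder parallel to every directed edge except the bridge. It also has a *conflict* confounder $(j,\ell)\leftrightarrow\neg\ell$ for every occurrence $(j,\ell)$. The graph $\mathcal G$ additionally has $Z\leftrightarrow Y$. All degrees are bounded.

Given a satisfying assignment, let $T$ be a directed path from $Z$ to $Y$ through the true literals and through one true occurrence in each clause. No conflict confounder has both endpoints in $T$, and a step cannot cross the bridge backwards. Hence $Z\notin\mathrm{cl}_{\mathcal G'}(T)$, and $\{Y,Z\}$ is pivotal.

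Conversely, let $T$ be rooted with $Z\in T\setminus\mathrm{cl}_{\mathcal G'}(T)$. A directed path from $Z$ to $Y$ in $T$ selects an assignment and one occurrence in each clause. Suppose that a selected occurrence $(j,\ell)$ is false, so that $\neg\ell$ lies on the path. The parallel confounders lead from $Y$ to $(j,\ell)$, the conflict confounder leads to $\neg\ell$, and parallel confounders lead on to $Z$. This contradicts $Z\notin\mathrm{cl}_{\mathcal G'}(T)$. So the assignment satisfies every clause. ∎

### A.5 Proof of Theorem 3

By the hypothesis, a sequence of $\mathcal G'$-steps that starts at $Y$ and never returns to it stays in one branch. Hence:

$(\ast)$ Deleting entire branches from a $\mathcal G'$-territory leaves a $\mathcal G'$-territory.

We use the following case of the inequality of Finner (1992). Let each event $A_v$ be determined by a subset of a finite family of independent random variables. Let $y_v>0$ be weights such that, for each variable, the events using it have total weight at most $1$. Then
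$$P\Big(\bigcap_vA_v\Big)\le\prod_vP(A_v)^{y_v}.\tag{2}$$

**Upper bound.** Take $a,R,S,\chi,\omega_0$ as in Part 2 of the proof of Theorem 1. By Lemma 3, $S\subseteq\mathrm{Fr}(R)$, so every crossing confounder is an edge of $F_R$. Identify each branch with its parent of $Y$. Linear programming duality gives numbers $c_v\in[0,1]$ with $\sum_vc_v=\nu^*(F_R)\le\nu$ such that

- $c_v+c_w\ge1$ for each edge joining distinct branches $v,w$;
- $c_v=1$ whenever $v$ has a loop.

Draw a random arm $\tilde a$ as follows. Sample an independent copy $\tilde\chi$ of $\chi$, and start from the arm $a_s$ with $s=s(\tilde\chi,\omega_0)$. Then, independently for each parent $v$ of $Y$, with probability $c_v$ clamp $v$ to a uniform symbol, overriding any earlier clamp. The active set is $R$ with some branches deleted. By $(\ast)$, $\tilde a$ is always a $\mathcal G'$-arm, so $\mathbb E[Y_{\tilde a}]\le\mu'$.

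Let $\xi$ collect the exogenous variables with a child in $R$, except those of crossing confounders that are not loops. In particular, $\xi$ contains all exogenous inputs of $Y$. Condition on $\xi$. Let $P(x)$ be the law of the parents of $Y$ under $a$ given $\omega=\omega_0$, with marginals $p_v$. Let $Q(x)$ be their law under $\tilde a$.

Consider a branch $v$ with $c_v<1$, which therefore has no loop. Let $\chi_v^R$ collect the crossing variables whose endpoint in $R$ lies in this branch. Let $\chi_v^S$ collect those whose endpoint in $S$ does. Under $a$, the values on the part of $S$ in this branch depend only on $\omega_0$ and $\chi_v^S$. The equations on the part of $R$ in this branch use only these values, the clamped values, $\xi$ and $\chi_v^R$.

Consequently, for a single function $h_v$, the vertex $v$ takes the value $h_v(\chi_v^R,\chi_v^S)$ under $a$, and the value $h_v(\chi_v^R,\tilde\chi_v^S)$ under $\tilde a$ unless it is overridden. The latter value also has law $p_v$. The blocks $(\chi_v^R,\tilde\chi_v^S)$ of different branches are disjoint, and so independent. Branches with $c_v=1$ are always overridden. Therefore
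$$Q(x)=\prod_v\Big(\frac{c_v}K+(1-c_v)\,p_v(x_v)\Big)\ \ge\ K^{-\sum_vc_v}\prod_{v:\,c_v<1}p_v(x_v)^{1-c_v}\ \ge\ K^{-\nu}P(x).$$
The first inequality is the weighted arithmetic–geometric mean inequality. For the second, discard from the event defining $P(x)$ the conditions with $c_v=1$, and apply (2) with $y_v=1-c_v$. This is valid because each remaining random variable enters only two branches $v,w$, and $(1-c_v)+(1-c_w)\le1$.

The reward is a function of $x$ and $\xi$. Summing over the $x$ that give $Y=1$, averaging over $\xi$, and using (1), we obtain $\mu'\ge K^{-\nu}\mu^*$.

**Lower bound.** Let $q=\lfloor\sqrt K\rfloor$. The bound is trivial for $q=1$. A model on $q^2$ symbols extends to $K$ symbols by letting all equations read the extra symbols as one fixed old symbol. This changes neither $\mu^*$ nor $\mu'$. So we may take the alphabet to be $\mathbb Z_q^2$.

Choose $R$ with $\nu^*(F_R)=\nu$, and put $T=R\cup\mathrm{Fr}(R)$. Every graph has a maximum fractional matching with weights in $\{0,\frac12,1\}$ (Balinski, 1965). This also covers loops, since a loop can be replaced by an edge to a new vertex. Take such weights $w_e$, and create $2w_e$ *checks* for each edge $e$. There are $2\nu$ checks, and each branch belongs to at most two. In each branch, assign a separate coordinate of $\mathbb Z_q^2$ to each of its checks.

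Consider a check for $e=\{X,Z\}$, where $X\in R$ and $Z\in\mathrm{Fr}(R)$. Let $\mathcal G_e$ be the subgraph induced by $Y$ and the one or two branches of $e$. Let $T_e$ be the part of $T$ in $\mathcal G_e$. Choose a sequence of $\mathcal G'$-steps from $Y$ to $X$ through distinct vertices of $R$; it stays in $\mathcal G_e$. Let $E$ consist of its confounders together with $e$.

In the assigned coordinates, run the checksum model on $\mathcal G_e$ for $T_e$ and $E$, where $\sigma(v)$ is the unique child of $v$ and borders are taken in $\mathcal G_e$. Different checks use independent components of the exogenous variables. Unused coordinates are zero. Let $Y=1$ exactly when all checksums vanish.

Under $do(\partial T=0)$ every checksum vanishes, so $\mu^*=1$. Now let $a$ be a $\mathcal G'$-arm, and suppose that a checksum for $e$ is not uniform. Let $A_e$ be the part of $\mathsf{Act}(a)$ in $\mathcal G_e$. It is a $\mathcal G'$-territory by $(\ast)$.

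Since paths to $Y$ are unique, $I(a)=A_e\cap(T_e\cup\partial T_e)$. Lemma 4 shows that $A_e$ contains $Z$ and avoids $\partial T_e$. A rooted set in $\mathcal G_e$ that avoids $\partial T_e$ lies in $T_e$. Hence $Z\in A_e\subseteq\mathrm{cl}_{\mathcal G'}(T)=R$, a contradiction.

All $2\nu$ checksums are therefore uniform under $a$. They are independent, so $\mu(a)=q^{-2\nu}$. ∎

### A.6 Proof of Theorem 4

Write $U_i$ and $U_i'$ for the latent variables on $X_i\leftrightarrow Z_i$ and $X_i\leftrightarrow Y$, respectively. The $\mathcal G'_{\mathcal N}$-territories consist of $Y$ and an arbitrary set of sinks. Put $N=K^m$. Theorem 1 gives $\mu^*\le N\mu'$ in every model.

**Solvable networks.** Let all $U_i,U_i'$ be uniform on $\mathbb Z_K$. Put $Z_i=U_i$, and let the intermediate vertices run a solution with decoders $d_i$. Define
$$X_i=U_i'+d_i(\mathsf{Pa}(X_i))-U_i,\qquad Y=\mathbb 1[X_i=U_i'\text{ for all }i].$$
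The empty intervention has mean $1$. Under a $\mathcal G'_{\mathcal N}$-arm, each sink is clamped or has all its parents clamped. So $X_i-U_i'$ is a constant minus $U'_i$ or a constant minus $U_i$. These differences are independent and uniform, and the mean is $1/N$.

**Unsolvable networks.** Take any model with $\mu^*>0$. Let $\mathcal B$ be the family of arms that clamp all non-sink vertices of $\mathcal N$ and any subset of the sinks. These are $\mathcal G'_{\mathcal N}$-arms.

We first modify the model. Replace the equations of the vertices clamped by an optimal arm by the corresponding constants. Then fix the private noises of the non-sink vertices of $\mathcal N$ at values that maximize the conditional mean of $Y$. The empty intervention now has mean at least $\mu^*$. Each arm of $\mathcal B$ has the mean that some arm of $\mathcal B$ had originally, and so has mean at most $\mu'$. We work in the modified model, while $\mu^*$ and $\mu'$ keep their original values.

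The natural value $Z_i^\circ$ of a source is now a function of $U_i$. Hence $Z^\circ$ has a product law $\pi$. The intermediate vertices run a deterministic code. Let $g_i(z)$ be the tuple that this code delivers to $X_i$ when the sources hold $z$. Let $b_z\in\mathcal B$ clamp the sources to $z$ and the intermediate vertices to their resulting values, leaving the sinks unclamped. Define
$$w(z)=\frac{P(Z^\circ=z,\ Y_{b_z}=1)}{\mu'}\le1,\qquad \delta=N-\sum_zw(z)\ge0 .$$
By consistency, $\mu^*\le(N-\delta)\mu'$. It suffices to prove $\delta\ge\frac14$, so suppose that $\delta<\frac14$. Then $w(z)\ge1-\delta$ for every $z$, and in particular $\pi$ has full support.

Let $\xi$ collect the exogenous inputs of $Y$. It is independent of $Z^\circ$. Let $\mathcal A(\xi)$ be the set of sink values $x$ that give $Y=1$. For a function $f(\xi,x)$, put
$$\langle f\rangle=\frac1{N\mu'}\,\mathbb E\sum_{x\in\mathcal A(\xi)}f(\xi,x).$$
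Summing the means of the $N$ ways to clamp all sinks gives $\langle1\rangle\le1$.

For given $(\xi,x)$, let $t_j(c,y)$ be the probability that the equation of $X_j$ returns $x_j$ on the parent values $y$, conditional on $\xi$ and $Z_j^\circ=c$. Given $\xi$, different sinks have independent exogenous inputs. Hence, for all $z$ and $\tilde z$,
$$\frac{P(Z^\circ=\tilde z,\ Y_{b_z}=1)}{\mu'}=N\pi(\tilde z)\Big\langle\prod_jt_j\big(\tilde z_j,g_j(z)\big)\Big\rangle.\tag{3}$$

Put $\tau_z=\prod_jt_j(z_j,g_j(z))\in[0,1]$. By (3), $w(z)=N\pi(z)\langle\tau_z\rangle\le N\pi(z)$. The nonnegative numbers $N\pi(z)-w(z)$ sum to $\delta$. It follows that, for every $z$,
$$N\pi(z)\ge1-\delta,\qquad\langle\tau_z\rangle\ge\frac{w(z)}{w(z)+\delta}\ge1-\delta.\tag{4}$$

The code is not a solution. So there are $i,z,z'$ with $g_i(z)=g_i(z')$ and $z_i\ne z_i'$. Let $\tilde z\ne z$ be obtained from $z$ by replacing $z_i$ with $z_i'$. Then
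$$\prod_jt_j\big(\tilde z_j,g_j(z)\big)=t_i\big(z_i',g_i(z')\big)\prod_{j\ne i}t_j\big(z_j,g_j(z)\big)\ \ge\ \tau_{z'}\tau_z\ \ge\ \tau_z+\tau_{z'}-1 .$$
Apply (3) to the disjoint events $Z^\circ=z$ and $Z^\circ=\tilde z$. Using (4) and $\langle1\rangle\le1$, we get
$$1\ \ge\ \frac{\mu(b_z)}{\mu'}\ \ge\ (1-\delta)+(1-\delta)(1-2\delta)=2(1-\delta)^2>\frac98,$$
a contradiction.

Finally, the map from $\mathcal N$ to $(\mathcal G_{\mathcal N},\mathcal G'_{\mathcal N})$ is computable. The undecidability result cited after Theorem 4 gives the last statement. ∎

### A.7 Proof of Theorem 5

**Parts 1 and 2.** The graphs consistent with the answers so far are obtained by adding an arbitrary set of untested pairs to $\mathcal G'$. If no untested pair is pivotal, Theorem 1 shows that they all have the POMISs of $\mathcal G'$. If an untested pair is pivotal, adding it alone changes the POMISs, and Part 3 of Theorem 1 supplies the required model. This proves Part 2 and the correctness of Algorithm 1.

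To list the $\mathcal G'$-territories, we follow the idea of the enumeration of Lee and Bareinboim (2018). Start with the closure of the largest rooted set. For each territory $T$ found and each $v\in T\setminus\{Y\}$, compute the closure of the largest rooted subset of $T\setminus\{v\}$, and discard repetitions. Every territory properly contained in $T$ lies in one of these smaller territories. By induction, all territories are found, with polynomial work for each.

Every $\mathcal G'$-territory is a $\mathcal G$-territory, so their number never exceeds the number of POMISs of $\mathcal G$. Each free set is computed by a graph search, and Lemma 3 then gives all pivotal pairs. The loop has at most $\binom{n+1}2$ iterations.

**Part 3.** The rooted sets of the chain are the segments $\{V_0,\dots,V_j\}$. Once the first $j$ confounders have been detected, the pivotal pairs are the pairs $\{V_i,V_k\}$ with $i\le j<k$. Algorithm 1 next chooses $\{V_j,V_{j+1}\}$. It therefore stops after $n$ tests.

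The algorithm of Elahi et al. tests all pairs containing $Y$, and then continues until every pair eligible under (C2) has been tested. Each of the $n$ true confounders is needed for the correct POMISs, so it tests all of these and ends with $\mathcal G'=\mathcal G$. At that point, for $Z=V_j$ with $j\ge2$, the territory in (C2) is $\{V_0,\dots,V_{j-2}\}$. Hence every other pair has also been tested. ∎
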